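# Wasserstein Regret Minimization With Max-Affine Costs: A Conditionally Tight Trade-Off Between Time and Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cho and Yang introduced an exact model and a surrogate for minimizing the worst-case *ex-ante* regret over a Wasserstein ball around $N$ samples. For costs with $K$ affine pieces, the iteration bound of their method grows as $K^N$. We determine, up to an additive constant, how far this exponent can be lowered if a decision within a factor $\alpha$ of optimal suffices. We consider max-affine costs, polytopic decision and uncertainty sets, and 1-Wasserstein balls with the 1- or $\infty$-norm. Let $L$ be the input length and $e=\min\{N,\lceil N/(\alpha-1)\rceil\}$. We show that (i) a model that moves only a few samples at a time yields such a decision in time $K^eL^{O(1)}$, for the surrogate at every fixed $\alpha\ge1$ and for the exact model at every fixed $\alpha>2$; (ii) under the randomized Strong Exponential Time Hypothesis, if $e\ge2$, no algorithm for either model runs in time $O(L^{e-\beta})$ for any $\beta>0$, even with scalar uncertainty; and (iii) under the same hypothesis, estimating the optimal value within any constant factor requires the full exponent $N$ for every $N\ge2$.**

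***Index Terms*— Optimization, distributional robustness, regret, computational complexity.**

## I. Introduction

The *ex-ante* regret of a decision is the amount by which its expected cost exceeds that of the best decision for the same distribution. Cho and Yang [1] proposed minimizing its worst case over a Wasserstein ball centered at $N$ samples. They call this the *exact* model, and they derive a *surrogate* by interchanging a supremum and an infimum.

For two-stage linear programs (LPs) with right-hand side uncertainty, they solve the surrogate by a cutting-plane method. Its iteration bound contains the factor $K^N$, where $K$ counts the vertices of the second-stage dual. No such factor is needed to minimize the worst-case expected cost [2] or the worst-case expected *ex-post* regret, since those inner problems separate over the samples. In the *ex-ante* models, a single benchmark decision couples all the samples. The authors of [1] ask whether other solution techniques are available.

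The closest later work is by Fiechtner and Blanchet [3]. For max-affine costs, they prove that evaluating the worst-case *ex-ante* regret is NP-hard and note that the surrogate remains NP-hard. They also give exact finite algorithms and a convex relaxation whose additive error is proportional to the radius. Mixed-integer formulations and additive bounds have been developed for finite design sets [4] and matroid constraints [5]. Related NP-hardness results concern minmax regret LPs [6] and two-stage Wasserstein problems with high-dimensional uncertainty [7].

These results leave the dependence on $N$ undetermined. Moreover, hardness of evaluation does not show that a good decision is hard to find, and an additive error may far exceed the optimal regret. We therefore ask how much time is needed to find a decision whose objective value is at most $\alpha$ times the optimum.

Our main contributions are as follows:

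- First, we introduce a model that moves only $s$ samples at a time. For any bounded cost and any Wasserstein order, its solutions are within a factor $1+N/s$ of optimal for the surrogate.
- Second, for max-affine costs in the polyhedral setting of Assumption 1, we solve this model in time $K^sL^{O(1)}$, where $L$ is the input length. A variant comes arbitrarily close to the same factor for the exact model.
- Third, assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that for $1\le s<N$, any factor below $1+N/s$ requires time $L^{s+1-o(1)}$. This holds for both models, with one uncertain parameter and one recourse variable.

Under this hypothesis, the exponent $N$ in [1] is thus necessary even for a factor of 2. For larger factors it falls to $N/(\alpha-1)$, up to an additive constant, and no further.

Section II formulates the block model, and Section III gives the algorithms. Section IV proves the lower bounds.

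*Notation:* We write $[N]=\{1,\dots,N\}$ and $\xi_{1:N}=(\xi_1,\dots,\xi_N)$. The Dirac distribution at $\xi$ is $\delta_\xi$, and $\mathbb F_q$ is the field with $q$ elements. The exponent in $L^{O(1)}$ is an absolute constant. Randomized algorithms must succeed with probability at least $2/3$.

## II. Proposed Model

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, let $\Xi\subseteq\mathbb R^m$ be closed, and let $f:\mathcal X\times\Xi\to\mathbb R$ be bounded and measurable in $\xi$. Given $\hat\xi_1,\dots,\hat\xi_N\in\Xi$, let $\hat{\mathcal P}$ be the set of distributions on $\Xi$ within $p$-Wasserstein distance $\varepsilon$ of $\hat{\mathbb P}=\frac1N\sum_i\delta_{\hat\xi_i}$. Define $g(x,y,\xi):=f(x,\xi)-f(y,\xi)$ and

$$S(x,y,\xi_{1:N},\lambda):=\frac1N\sum_{i=1}^N\Big[g(x,y,\xi_i)-\lambda\|\xi_i-\hat\xi_i\|^p\Big].\tag{1}$$

The exact model and the surrogate of [1] minimize over $x\in\mathcal X$ the functions

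$$R^{\mathbf a}(x):=\sup_{\mathbb P\in\hat{\mathcal P},\,y\in\mathcal X}\mathbb E_{\mathbb P}[g(x,y,\xi)],$$

$$R(x):=\inf_{\lambda\ge0}\Big\{\varepsilon^p\lambda+\sup_{y\in\mathcal X,\,\xi_{1:N}\in\Xi^N}S(x,y,\xi_{1:N},\lambda)\Big\},$$

respectively. Weak duality gives $0\le R^{\mathbf a}\le R$ [1, Sec. II]. For $J\in\{R^{\mathbf a},R\}$, we call $x\in\mathcal X$ *$\alpha$-optimal* for $J$ if $J(x)\le\alpha\inf_{\mathcal X}J$.

Fix $s\in[N]$. For $b\in[N]$, let $I_b:=\{b,\dots,b+s-1\}$, with indices taken modulo $N$. Let $S_b$ denote (1) with the sum restricted to $i\in I_b$. Every sample lies in exactly $s$ blocks, so $\sum_bS_b=sS$. Define

$$h_b(y):=\frac1N\sum_{i\notin I_b}f(y,\hat\xi_i),\qquad \psi_b(x,\lambda):=\sup_{y\in\mathcal X,\,\xi_{1:N}\in\Xi^N}\big\{S_b(x,y,\xi_{1:N},\lambda)-h_b(y)\big\}.$$

The *block model* is

$$\inf_{x\in\mathcal X,\,\lambda\ge0}\ H(x,\lambda),\qquad H(x,\lambda):=\varepsilon^p\lambda+\frac1s\sum_{b=1}^N\psi_b(x,\lambda).\tag{2}$$

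Each block has its own benchmark $y$, which is also charged for the unmoved samples outside the block. For $s=N$, (2) is the surrogate itself. Subproblems on small groups of scenarios are a classical source of bounds in stochastic programming [8]. Here the charge $h_b$ leads to a multiplicative guarantee.

*Proposition 1:* If $(\hat x,\hat\lambda)$ solves (2), then $\hat x$ is $(1+N/s)$-optimal for $R$.

*Proof:* Fix any $x\in\mathcal X$ and $\lambda\ge0$. Put $h:=\frac1s\sum_bh_b(x)$ and $w:=\sup_{y,\xi_{1:N}}S(x,y,\xi_{1:N},\lambda)$.

The quantity $S_b(x,y,\xi_{1:N},\lambda)+h_b(x)-h_b(y)$ is the value of $S$ after $\xi_i$ is reset to $\hat\xi_i$ for all $i\notin I_b$. Hence $\psi_b(x,\lambda)+h_b(x)\le w$, and

$$H(\hat x,\hat\lambda)+h\le H(x,\lambda)+h\le\varepsilon^p\lambda+\frac Nsw.\tag{3}$$

Choosing $y=x$ in $\psi_b(\hat x,\hat\lambda)$ gives $S_b(\hat x,x,\xi_{1:N},\hat\lambda)\le\psi_b(\hat x,\hat\lambda)+h_b(x)$ for every $\xi_{1:N}$. Summing over $b$ and dividing by $s$, we obtain

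$$\varepsilon^p\hat\lambda+S(\hat x,x,\xi_{1:N},\hat\lambda)\le H(\hat x,\hat\lambda)+h.\tag{4}$$

Finally, for every $y$,

$$S(\hat x,y,\xi_{1:N},\hat\lambda+\lambda)=S(\hat x,x,\xi_{1:N},\hat\lambda)+S(x,y,\xi_{1:N},\lambda).$$

Using the multiplier $\hat\lambda+\lambda$ in the definition of $R(\hat x)$ and applying (3) and (4) yields

$$R(\hat x)\le2\varepsilon^p\lambda+(1+N/s)w\le(1+N/s)(\varepsilon^p\lambda+w).$$

Taking the infimum over $(x,\lambda)$ completes the proof. ■

## III. Solution Method

From now on we work with the following class.

*Assumption 1:* (i) $\mathcal X$ and $\Xi$ are nonempty bounded polyhedra given by linear inequalities. (ii) $f=\max_{\kappa\in[K]}\ell_\kappa$ for listed affine functions $\ell_\kappa$ of $(x,\xi)$. (iii) $p=1$, and $\|\cdot\|$ is the 1- or $\infty$-norm. (iv) The data are rational.

We let $L$ denote the length of an encoding that lists the nonzero coefficients, so $K\le L$. By LP duality, the second-stage cost with right-hand side uncertainty in [1, Eq. (12)] has form (ii), with one piece per dual vertex. Conversely, a nonnegative $f$ of form (ii) equals $\min\{z\ge0:z\ge\ell_\kappa(x,\xi)\ \forall\kappa\}$. This is a second-stage LP with one variable and $K+1$ dual vertices.

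We use the equivalence of separation and optimization [9, Th. 6.4.9]. Suppose that a polyhedron in $\mathbb R^d$ is defined by inequalities of encoding length at most $\phi$ each. Then a rational linear function can be minimized over it exactly, with running time and number of separation calls polynomial in $d$, $\phi$, and the length of the objective.

### A. The Surrogate

*Proposition 2:* Under Assumption 1, a solution to (2) can be computed in time $K^sL^{O(1)}$.

*Proof:* Let $\mathcal W_b$ be the set of $(y,\xi_{1:N},z_{1:N},\zeta_{1:N})$ satisfying

$$y\in\mathcal X,\quad \xi_i\in\Xi,\quad z_i\ge f(y,\xi_i),\quad \zeta_i\ge\|\xi_i-\hat\xi_i\|\qquad(i\in[N]),$$

and $\xi_i=\hat\xi_i$ for $i\notin I_b$. With the usual auxiliary variables for the 1-norm, this is a pointed polyhedron of polynomial description length. It does not depend on $(x,\lambda)$, and

$$N\psi_b(x,\lambda)=\max_{\kappa\in[K]^{I_b}}\ \max_{\mathcal W_b}\Big\{\sum_{i\in I_b}\big[\ell_{\kappa_i}(x,\xi_i)-\lambda\zeta_i\big]-\sum_{i=1}^Nz_i\Big\}.$$

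For $\lambda\ge0$, each inner LP is bounded and attains its value at a vertex. Thus $\psi_b$ is a maximum of finitely many affine functions of polynomial encoding length, and an active one is found by solving $K^s$ LPs.

Consequently, (2) is an LP over $\{(x,\lambda,w_{1:N}):x\in\mathcal X,\ \lambda\ge0,\ w_b\ge\psi_b(x,\lambda)\ \forall b\}$, for which separation takes $NK^s$ LPs. Its objective is bounded below because $\psi_b(x,\lambda)\ge-h_b(x)$. The cited theorem applies. ■

The same argument minimizes the worst-case expected cost and the worst-case expected *ex-post* regret in polynomial time, since separation for those models takes only $NK$ LPs.

### B. The Exact Model

A worst-case distribution may split one sample between two points [10], and the splitting weight multiplies the benchmark's cost. We remove this nonlinearity by restricting the weight to a geometric grid.

*Proposition 3:* Under Assumption 1, let $1/\eta$ be a positive integer. A $(1+\eta)(1+N/s)$-optimal decision for $R^{\mathbf a}$ can be computed in time $K^s(L/\eta)^{O(1)}$.

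*Proof:* If $\varepsilon=0$, the problem is a single LP, so let $\varepsilon>0$. Let $D\ge\varepsilon$ be a rational upper bound on the diameter of $\Xi$, of polynomial length. Let $\theta_0$ be the largest power of $(1+\eta)^{-1}$ not exceeding $\varepsilon/D$. Let $\Theta$ consist of $0$ and the numbers $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, down to the first one that is at most $\eta\theta_0$. Then $\theta_0\in\Theta$, and $\Theta$ has encoding length $(L/\eta)^{O(1)}$.

A *plan* is a tuple $Q=(Q_1,\dots,Q_N)$ of distributions on $\Xi$ with $\frac1N\sum_i\mathbb E_{Q_i}\|\xi-\hat\xi_i\|\le\varepsilon$. The ball $\hat{\mathcal P}$ consists of the mixtures $\frac1N\sum_iQ_i$ of plans, and we write $\mathbb E_Q$ for expectation under this mixture. A plan is *simple* if all its components are Dirac distributions, except possibly one of the form $(1-\theta)\delta_{\xi'}+\theta\delta_{\xi''}$ with $\theta\in\Theta$. Define

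$$\psi_b^{\mathbf a}(x):=\sup_{y\in\mathcal X,\ Q\text{ simple}}\Big\{\frac1N\sum_{i\in I_b}\mathbb E_{Q_i}[g(x,y,\xi)]-h_b(y)\Big\}.$$

Resetting the components outside $I_b$ to $\delta_{\hat\xi_i}$ keeps a plan simple and does not change this objective. Once we fix the split sample, the weight $\theta$, and a piece of $f(x,\cdot)$ for each of the $s+1$ atoms in the block, the supremum is an LP. There are $s|\Theta|K^{s+1}$ such choices, and $K\le L$. As in Proposition 2, we can therefore compute a minimizer $\hat x$ of $\sum_b\psi^{\mathbf a}_b$ over $\mathcal X$ in the stated time.

Fix any $x\in\mathcal X$. Resetting gives $\psi_b^{\mathbf a}(x)+h_b(x)\le R^{\mathbf a}(x)$. Choosing $y=x$ in $\psi_b^{\mathbf a}(\hat x)$ and then using the optimality of $\hat x$, we obtain for every simple $Q$

$$\mathbb E_Q[g(\hat x,x,\xi)]\le\frac1s\sum_b\big[\psi^{\mathbf a}_b(\hat x)+h_b(x)\big]\le\frac NsR^{\mathbf a}(x).\tag{5}$$

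To pass to arbitrary plans, put

$$d_i(\xi):=g(\hat x,x,\xi)-g(\hat x,x,\hat\xi_i),\qquad\Gamma(Q):=\frac1N\sum_i\mathbb E_{Q_i}[d_i].$$

Let $\Gamma^\star\ge0$ be the supremum of $\Gamma$ over simple plans. We claim that every plan satisfies

$$\Gamma(Q)\le(1+\eta)\Gamma^\star.\tag{6}$$

By Carathéodory's theorem, each $Q_i$ can be made finitely supported while preserving the means of $d_i$ and $\|\cdot-\hat\xi_i\|$. Maximizing $\Gamma$ over the weights on these atoms is an LP with $N$ equations and one budget inequality. It has an optimal solution with at most $N+1$ positive weights, so at most one component is split. Moving any atom with $d_i<0$ back to $\hat\xi_i$ increases $\Gamma$ and saves budget.

We may thus assume that $d_i\ge0$ on all atoms, and that all components are Dirac except $Q_j=(1-\theta)\delta_{\xi'}+\theta\delta_{\xi''}$, where $\theta\in[0,1]$ and $\|\xi'-\hat\xi_j\|\le\|\xi''-\hat\xi_j\|$. Lowering $\theta$ preserves the budget constraint. There are two cases.

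- If $\theta\ge\eta\theta_0$, round $\theta$ down to $\Theta$. No weight shrinks by more than a factor $1+\eta$, which gives (6).
- If $\theta<\eta\theta_0$, let $Q'$ be $Q$ with $\theta$ set to $0$. Let $Q''$ move a fraction $\theta_0$ of sample $j$ to $\xi''$ and move nothing else. Both are simple plans, since $\theta_0D\le\varepsilon$. Moreover, $\Gamma(Q)\le\Gamma(Q')+(\theta/\theta_0)\Gamma(Q'')$, which gives (6).

Let $g_0:=\mathbb E_{\hat{\mathbb P}}[g(\hat x,x,\xi)]$, and note that $-g_0\le R^{\mathbf a}(x)$. By (5), $\Gamma^\star\le\frac NsR^{\mathbf a}(x)-g_0$. Hence every plan satisfies

$$\mathbb E_Q[g(\hat x,x,\xi)]=g_0+\Gamma(Q)\le\Big[(1+\eta)\frac Ns+\eta\Big]R^{\mathbf a}(x).$$

Adding $\mathbb E_Q[g(x,y,\xi)]\le R^{\mathbf a}(x)$ and taking the supremum over $(Q,y)$ gives $R^{\mathbf a}(\hat x)\le(1+\eta)(1+N/s)R^{\mathbf a}(x)$. ■

## IV. Lower Bounds

We use the randomized form of SETH [11], [12].

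*Assumption 2:* For every $\beta>0$, there is a $k$ such that no randomized algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\beta)\nu})$.

We will build an instance in which every sufficiently good decision reveals part of a satisfying assignment. Splitting an assignment into equal parts is standard in reductions from SAT [13]. Hiding a unique solution behind an error-correcting code follows Dobzinski and Vondrák [14], whose instances are functions given by circuits. Here the solution must be hidden in an explicit LP of nearly linear size. We achieve this by turning short multiparty refutations into linear inequalities. Communication protocols play a related role in [15].

### A. A Polytope That Hides an Assignment

Fix integers $1\le s<N$ and $k\ge3$. In this section, $\mathrm{poly}(\nu)$ denotes a polynomial that may depend on all fixed parameters.

Let $\Phi$ be a nonempty system of $\mathrm{poly}(\nu)$ constraints on $z\in\mathbb F_2^\nu$, each a clause of width at most $k$ or a parity equation. By adding at most $s$ variables fixed by unit clauses, we assume that $\nu=r(s+1)$ for an integer $r$. Put $q:=2^r$, and assume that $\nu$ is large enough that $q\ge2N$.

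Using a basis of $\mathbb F_q$ over $\mathbb F_2$, regard $z$ as the coefficient vector of a polynomial $P_z$ over $\mathbb F_q$ of degree at most $s$. Fix distinct $\omega_1,\dots,\omega_N\in\mathbb F_q$, and let $c(z):=(P_z(\omega_i))_{i\in[N]}$ be the Reed–Solomon encoding of $z$.

For $u\in\mathbb R^{[N]\times\mathbb F_q}$ and $\sigma\in\mathbb F_q^N$, write $u(\sigma):=\sum_iu_{i\sigma_i}$. Let $\mathbf 1_\sigma$ be the 0–1 array with ones at the positions $(i,\sigma_i)$. Thus $\mathbf 1_{\sigma'}(\sigma)$ counts the coordinates on which $\sigma$ and $\sigma'$ agree.

*Lemma 1:* In time $q\,\mathrm{poly}(\nu)$, one can list inequalities defining a polytope $\mathcal U\subseteq\{u\ge0:\sum_au_{ia}\le1\ \forall i\}$ that contains $0$ and has the following properties.

(i) For every solution $z$ of $\Phi$, we have $\mathbf 1_{c(z)}\in\mathcal U$.

(ii) If $\Phi$ has no solution, then $u(\sigma)\le s$ for all $u\in\mathcal U$ and all $\sigma$.

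(iii) If $z^\star$ is the only solution, then $u(\sigma)\le\max\{s,\mathbf 1_{c(z^\star)}(\sigma)\}$ for all $u\in\mathcal U$ and all $\sigma$.

*Proof:* Write the $j$th constraint as $B_jz\ne v_j$, where $B_j:\mathbb F_2^\nu\to\mathbb F_2^k$ is linear. For a clause, $B_j$ reads its variables and $v_j$ lists their falsifying values. For a parity equation, $B_j$ computes the parity and $v_j$ is the wrong value. Unused coordinates are zero.

Throughout the proof, $T$ denotes a subset of $[N]$ of size $s+1$. For each $\sigma$, exactly one $z=z_T(\sigma)$ satisfies $c(z)_i=\sigma_i$ for all $i\in T$. By Lagrange interpolation,

$$z_T(\sigma)=\sum_{i\in T}\Lambda_{T,i}(\sigma_i)$$

for $\mathbb F_2$-linear maps $\Lambda_{T,i}:\mathbb F_q\to\mathbb F_2^\nu$.

A *refutation for $T$* consists of an index $j$ and vectors $w_i\in\mathbb F_2^k$, $i\in T$, with $\sum_{i\in T}w_i=v_j$. A symbol $a\in\mathbb F_q$ *matches* it at position $i\in T$ if $B_j\Lambda_{T,i}(a)=w_i$. By linearity, $z_T(\sigma)$ violates $\Phi$ if and only if some refutation for $T$ is matched by $\sigma_i$ at every position $i\in T$.

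Take any $A\subseteq[N]$, and choose one refutation for each $T\not\subseteq A$. Let $C_i$ be the set of symbols that match at position $i$ every chosen refutation whose set $T$ contains $i$. Consider the inequality

$$\sum_{i=1}^N\sum_{a\in C_i}u_{ia}\le\max\{s,|A|\}.\tag{7}$$

Define $\mathcal U$ by nonnegativity, the row-sum bounds, and (7) for all such choices. Each $T$ has at most $|\Phi|2^{kN}$ refutations. The number of inequalities (7) is therefore at most $2^N(|\Phi|2^{kN})^{2^N}=\mathrm{poly}(\nu)$, and each can be written in time $q\,\mathrm{poly}(\nu)$.

To prove (i), suppose that $\mathbf 1_{c(z)}$ violates (7). Then $\{i:c(z)_i\in C_i\}$ has more than $s$ elements and is not contained in $A$, so it contains some $T\not\subseteq A$. The word $c(z)$ matches the refutation chosen for $T$ at every position of $T$. Hence $z=z_T(c(z))$ is not a solution.

To prove (ii) and (iii), fix $\sigma$. Let $A=\emptyset$ in case (ii), and let $A=\{i:\sigma_i=c(z^\star)_i\}$ in case (iii). For each $T\not\subseteq A$, the vector $z_T(\sigma)$ is not a solution, so we can choose a refutation for $T$ that $\sigma$ matches throughout $T$. With these choices, $\sigma_i\in C_i$ for every $i$. Since $u\ge0$, (7) gives $u(\sigma)\le\max\{s,|A|\}$. ■

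### B. Embedding With Scalar Uncertainty

For fixed rational numbers $0\le t_0\le t_1\le N$, define

$$\mathcal X:=\{(t,u):t_0\le t\le t_1,\ u\in t\,\mathcal U\}.\tag{8}$$

This polytope is described by multiplying the right-hand sides that define $\mathcal U$ by $t$. For $x=(t,u)\in\mathcal X$, put

$$V(x,\sigma):=u(\sigma)-st,\qquad\rho(x):=\max_{y\in\mathcal X,\ \sigma\in\mathbb F_q^N}\big[V(y,\sigma)-V(x,\sigma)\big].$$

Thus $\rho$ is the worst-case regret when the payoff is $V$ and an adversary picks $\sigma$. We next realize it as a Wasserstein regret.

*Lemma 2:* For any fixed rational $\gamma\in(0,1]$, one can construct in time $q\,\mathrm{poly}(\nu)$ an instance satisfying Assumption 1 with decision set (8), $N$ samples, $m=1$, $K=Nq$, and $f\ge0$, such that

$$\rho(x)\le NR^{\mathbf a}(x)\le NR(x)\le\rho(x)+\gamma\qquad\forall x\in\mathcal X.$$

*Proof:* Label the elements of $\mathbb F_q$ by $0,\dots,q-1$. Let $M:=2N$ and $F_{ia}(t,u):=N+st/N-u_{ia}$. Then $0\le F_{ia}\le M$ on $\mathcal X$, and

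$$\sum_iF_{i\sigma_i}(x)=N^2-V(x,\sigma).\tag{9}$$

Set $G:=\lceil8NMq/\gamma\rceil$ and $\pi_{ia}:=iG+a$. Choose $\hat\xi_i:=iG$, $\Xi:=[G,NG+q]$, $\varepsilon:=q$, and

$$\begin{aligned}f(x,\xi)&:=\max_{i,a}\big\{F_{ia}(x)+M(2\pi_{ia}\xi-\pi_{ia}^2)\big\}\\&\phantom{:}=M\xi^2+\max_{i,a}\big\{F_{ia}(x)-M(\xi-\pi_{ia})^2\big\}.\end{aligned}\tag{10}$$

Each piece has at most four nonzero coefficients, of $O(\nu)$ bits each. The piece $(1,0)$ is nonnegative on $\mathcal X\times\Xi$, so $f\ge0$.

The $\pi_{ia}$ are distinct integers, so $f(x,\pi_{ia})=M\pi_{ia}^2+F_{ia}(x)$. For any $\sigma$, moving each $\hat\xi_i$ to $\pi_{i\sigma_i}$ gives a distribution in $\hat{\mathcal P}$. Together with (9), this proves $\rho\le NR^{\mathbf a}$.

For the upper bound, fix $x,y\in\mathcal X$. Put $\lambda:=8M/G$ and $\mu_i:=\max_a[F_{ia}(x)-F_{ia}(y)]\ge-M$. If piece $(j,a)$ is active in $f(x,\xi)$, then

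$$g(x,y,\xi)\le F_{ja}(x)-F_{ja}(y)\le M.$$

Suppose first that $|\xi-\hat\xi_i|\le G/4$. For $j\ne i$, we have $|\xi-\pi_{ja}|\ge3G/4-q\ge G/2$. In the second maximum in (10), term $(j,a)$ is then at most $M-MG^2/4<-MG^2/16$, whereas term $(i,0)$ is at least $-MG^2/16$. Thus an active piece has $j=i$, and $g(x,y,\xi)\le\mu_i$. If instead $|\xi-\hat\xi_i|>G/4$, then $\lambda|\xi-\hat\xi_i|>2M$.

In both cases, $g(x,y,\xi)-\lambda|\xi-\hat\xi_i|\le\mu_i$. By (9), $\sum_i\mu_i\le\rho(x)$. Hence $NR(x)\le N\varepsilon\lambda+\rho(x)\le\gamma+\rho(x)$. ■

### C. Finding a Decision

We can now prove the main lower bound. Its threshold is the factor in Proposition 1.

*Proposition 4:* Suppose that Assumption 2 holds. Fix integers $1\le s<N$, numbers $1\le\alpha<1+N/s$ and $\beta>0$, and $J\in\{R^{\mathbf a},R\}$. No randomized algorithm finds an $\alpha$-optimal decision for $J$ in time $O(L^{s+1-\beta})$ on all $N$-sample instances satisfying Assumption 1. This remains true for $m=1$ and $f\ge0$.

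*Proof:* Suppose that such an algorithm exists. We may assume $\beta\le1$. Put $\Delta:=N+s-\alpha s>0$, and fix a rational $\gamma\in(0,1]$ with $\alpha\gamma\le\Delta/2$. Given $\Phi$, apply Lemmas 1 and 2 with

$$t_0=1,\qquad t_1=\tau:=\frac{N}{N-s}.$$

Assume for now that $\Phi$ has exactly one solution $z^\star$. Let $\sigma^\star:=c(z^\star)$ and $x^\star:=(1,\mathbf 1_{\sigma^\star})$. By Lemma 1(i), both $x^\star$ and $\tau x^\star$ lie in $\mathcal X$.

First, we show that $\rho(x^\star)\le s$. Let $\sigma$ agree with $\sigma^\star$ in exactly $d$ coordinates. Then $V(x^\star,\sigma)=d-s$, while Lemma 1(iii) gives $V(y,\sigma)\le\tau\max\{0,d-s\}$ for all $y\in\mathcal X$. If $d\le s$, the difference is at most $s-d\le s$. If $d>s$, it is at most $(\tau-1)(N-s)=s$.

Next, let $\hat x=(\hat t,\hat u)$ be $\alpha$-optimal for $J$. By Lemma 2,

$$\rho(\hat x)\le NJ(\hat x)\le\alpha NJ(x^\star)\le\alpha(s+\gamma)\le N+s-\Delta/2.$$

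On the other hand, $V(\tau x^\star,\sigma^\star)=\tau(N-s)=N$ and $\hat t\ge1$, so

$$\rho(\hat x)\ge N-V(\hat x,\sigma^\star)\ge N+s-\hat u(\sigma^\star).$$

Therefore $\hat u(\sigma^\star)\ge\Delta/2$, and $\hat u_{i\sigma^\star_i}\ge\Delta/(2N)$ for some $i$.

The entries of $\hat u$ sum to at most $N^2$. Hence at most $2N^3/\Delta$ pairs $(i,a)$, a constant number, satisfy $\hat u_{ia}\ge\Delta/(2N)$. For each such pair, enumerate the $q^s$ vectors $z$ with $P_z(\omega_i)=a$ and test them against $\Phi$. One of the tested vectors is $z^\star$.

Since $L\le q\,\mathrm{poly}(\nu)$ and $1\le s\le s+1-\beta$, the construction, the algorithm, and the enumeration together take time

$$q^{s+1-\beta}\,\mathrm{poly}(\nu)=2^{(1-\beta/(s+1))\nu}\,\mathrm{poly}(\nu).\tag{11}$$

Finally, consider an arbitrary $k$-SAT formula. By the Valiant–Vazirani lemma [16], one can append $O(\nu)$ random parity equations so that a satisfiable formula retains exactly one solution with probability $\Omega(1/\nu)$. Run the procedure above on $O(\nu)$ independently generated systems, stopping each run at the time bound (11). Accept only if a satisfying assignment is found.

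This decides $k$-SAT with one-sided error in time of the form (11). The saving $\beta/(s+1)$ does not depend on $k$, which contradicts Assumption 2. ■

Combining the upper and lower bounds gives the trade-off.

*Corollary 1:* Fix $\alpha\ge1$, and let $e:=\min\{N,\lceil N/(\alpha-1)\rceil\}$, with $e:=N$ if $\alpha=1$. Consider instances satisfying Assumption 1.

(i) An $\alpha$-optimal decision for $R$ can be found in time $K^eL^{O(1)}$. If $\alpha>2$, the same holds for $R^{\mathbf a}$.

(ii) Under Assumption 2, for any fixed $N$ with $e\ge2$ and any $\beta>0$, no randomized algorithm finds an $\alpha$-optimal decision for $R$, or for $R^{\mathbf a}$, in time $O(L^{e-\beta})$.

*Proof:* For $R$, apply Proposition 2 with $s=e$. If $e=N$, this solves the surrogate exactly. Otherwise $1+N/e\le\alpha$, and Proposition 1 applies.

For $R^{\mathbf a}$, take $s=\min\{N,e+1\}$. The slack $\alpha-(1+N/s)$ equals $\alpha-2$ if $s=N$. Otherwise it is at least $N/e-N/(e+1)\ge1/N$. It therefore suffices to apply Proposition 3 with $\eta\le\min\{\alpha-2,1/N\}/\alpha$ and $1/\eta=O(N)$. The possible extra factor $K$ is absorbed in $L^{O(1)}$.

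For (ii), apply Proposition 4 with $s=e-1$, which satisfies $1\le s<N$ and $\alpha<1+N/s$. ■

Proposition 4 also limits every relaxation that can be solved in polynomial time. Under Assumption 2, an algorithm with running time $O(L^c)$, for an integer $c\ge1$, cannot guarantee a factor below $1+N/c$ for any $N>c$. In particular, no polynomial-time method guarantees a factor $o(N)$.

### D. Estimating the Optimal Value

In [1, Proposition 3], the optimal value of the surrogate serves as a confidence bound on the true regret. For estimating this value, allowing a larger factor does not lower the exponent.

*Proposition 5:* Suppose that Assumption 2 holds. Fix $N\ge2$, $\alpha\ge1$, $\beta>0$, and $J\in\{R^{\mathbf a},R\}$. No randomized algorithm outputs a number in $[\inf J,\ \alpha\inf J]$ in time $O(L^{N-\beta})$ on all $N$-sample instances satisfying Assumption 1, even for $m=1$.

*Proof:* We may assume $\beta\le1$. Let $\Phi$ be a $k$-SAT formula. Apply Lemmas 1 and 2 with $s=N-1$, $t_0=0$, $t_1=1$, and $\gamma<1/(3\alpha)$.

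If $\Phi$ is unsatisfiable, Lemma 1(ii) gives $V\le0$ everywhere. Then $\rho(0)=0$, so $N\inf J\le\gamma$.

If $z$ satisfies $\Phi$, consider any $x=(t,u)\in\mathcal X$. Taking $y=(1,\mathbf 1_{c(z)})$ and $\sigma=c(z)$ gives $\rho(x)\ge1-t$, because $V(y,\sigma)=1$ and $V(x,\sigma)\le Nt-st=t$. Now take $y=0$, and let each $\sigma_i$ index a smallest entry in row $i$ of $u$. This gives $\rho(x)\ge st-Nt/q\ge t/2$. Hence $N\inf J\ge1/3$.

An estimate within a factor $\alpha$ distinguishes the two cases. It would decide $k$-SAT in time $2^{(1-\beta/N)\nu}\mathrm{poly}(\nu)$ for every $k$, contradicting Assumption 2. ■

## V. Concluding Remarks

Under Assumption 1 and randomized SETH, the best time exponent for finding an $\alpha$-optimal decision is $\min\{N,\lceil N/(\alpha-1)\rceil\}$, up to an additive absolute constant. This holds for the Cho–Yang surrogate at every $\alpha\ge1$ and for the exact model at every $\alpha>2$. In the latter range, the minimax interchange changes the worst-case exponent by at most a constant.

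For the exact model with $\alpha\le2$, we proved the lower bound but not a matching upper bound. Our hard instances have a decision dimension that grows with $K$, so they do not preclude fast algorithms for low-dimensional problems, such as the newsvendor algorithm in [3]. The corresponding trade-off under objective uncertainty, where the cost is concave in $\xi$, remains open.
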